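# Sharp error bounds for merge-tree estimators of the Fréchet mean on a hypersphere with applications to parallel computation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Fréchet mean (FM) of data on a hypersphere can be estimated by moving the current estimate along a geodesic towards each new sample. This recursion is cheap but sequential, and a natural way to speed it up is to merge partial means along a binary tree. We determine how far this can go. We consider all trees of two-point geodesic averages in which the weights lie in $[0,1]$ and do not depend on the data, and in which each sample and each partial mean is used once. For $n$ i.i.d. samples from a cap of radius $\phi<\pi/2$ in $\mathbb S^k$, $k\ge2$, and depth at most $D\in[\log_2n,\,n]$, the best worst-case root mean squared error is

$$
\frac1{\sqrt n}+\frac{1}{D\log_2(2+n/D^2)}\left(\frac{\log_2(2D/\log_2 n)}{\log_2 n}\right)^2
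$$

up to factors depending only on $\phi$. In this class, the rate $n^{-1/2}$ is therefore attainable exactly when the depth is at least of order $\sqrt n$. At logarithmic depth, which suffices in Euclidean space, the best rate is $(\log n)^{-4}$.

## 1 Introduction

Directions, unit quaternions and square roots of probability densities are all points on a hypersphere, and averaging them is a routine step in Computer Vision and Medical Image Analysis. The usual average is the Fréchet mean (FM), which minimizes the expected squared geodesic distance. Salehian et al. [10] proposed to estimate it by the incremental Fréchet mean estimator (*iFME*),

$$M_1=X_1,\qquad M_n=M_{n-1}\,\#_{1/n}\,X_n,$$

where $A\#_tB$ is the point a fraction $t$ of the way along the geodesic from $A$ to $B$. Each update has a closed form, and its inputs can be discarded afterwards. They also suggested that weights adapted to the curvature could give faster convergence.

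Every update of *iFME* waits for the previous one, so its running time is $n-1$ steps on any number of processors. In Euclidean space the same updates can be arranged in a balanced tree of depth $\lceil\log_2n\rceil$ without changing the result, which makes the mean a mergeable summary in the sense of [2]. On the sphere the result depends on the tree. This raises the question of how much time can be saved when both the tree and the weights are chosen freely.

The sequential recursion is by now well understood. In [11], Sturm proved that it has mean squared error $O(1/n)$ in non-positively curved spaces. Arnaudon et al. [3] analyzed stochastic gradient versions on manifolds, and Ohta and Pálfia [8] proved a law of large numbers under a positive upper curvature bound. With modified weights, Brunel and Serres [6] obtained mean squared error $O(1/n)$ in balls of radius less than $\pi/4$. Recently, Boukhateb, Brunel and Stromme [5] extended this to every radius less than $\pi/2$. All of these recursive estimators have linear depth. Pairwise midpoint gossip was studied in [4], with consensus as the goal. Two further works are close in spirit to ours. In [9], Pennec expanded the curvature-induced bias of the sample FM. In [13], Zhang, Duchi and Wainwright showed that a single average of smooth Euclidean M-estimators keeps the optimal rate for up to about $\sqrt n$ machines.

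In this paper, we find the optimal error, up to constants, for every sample size and depth. We treat all trees with data-independent weights in $[0,1]$ that use each sample and each partial mean once. The lower bound needs only two fixed distributions, supported on two and three points. For the second of them, every merge adds a bias of the same sign, and a counting argument shows that no shallow tree can keep the total small. The matching trees work on the whole cap, with constants independent of the dimension. In particular, they attain the rate of [5] at depth $O(\sqrt n)$. We know of no earlier published lower bound on the depth of such estimators. Our proofs do not use the convergence analysis of [10].

## 2 Geodesic Averaging on the Hypersphere

Fix $k\ge2$, a pole $o\in\mathbb S^k$ and $0<\phi<\pi/2$. Let $\mathcal C=\{x:d(x,o)\le\phi\}$ and $\gamma=\cos\phi$. The letters $c,C$, and the constants implied by $O(\cdot)$ and $\asymp$, depend only on $\phi$ unless we say otherwise.

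The cap $\mathcal C$ is geodesically convex. For $x,y\in\mathcal C$ at distance $\theta$,

$$
x\#_ty=\frac{\sin((1-t)\theta)}{\sin\theta}\,x+\frac{\sin(t\theta)}{\sin\theta}\,y,\qquad
\log_xy=\frac{\theta}{\sin\theta}\,\big(y-\langle x,y\rangle x\big). \tag{1}
$$

The Hessian of $\frac12d(\cdot,y)^2$ at $x$ has eigenvalues $1$ and $\theta\cot\theta\le1$.

We use one published result [1,7]: a random point $Z$ in $\mathcal C$ has a unique FM $m(Z)$, which lies in $\mathcal C$ and satisfies $E\log_{m(Z)}Z=0$. For $p\in\mathcal C$, put

$$
\beta_p(Z)=|E\log_pZ|,\qquad V_p(Z)=E\,d(p,Z)^2,\qquad \sigma_p(Z)=\big(E\,d(p,Z)^4\big)^{1/4}.
$$

We omit the subscript when $p=m(Z)$. The function $U$ below is a weighted distance of the kind used in [7] and [5].

**Lemma 1 (Stability of the FM).** *Let $Y$ be a random point in $\mathcal C$, let $p=m(Y)$, and let $U(x)=(1-\langle x,p\rangle)/\langle x,o\rangle$. The Hessian $H$ of $\frac12E\,d(\cdot,Y)^2$ at $p$ has its eigenvalues in $[\gamma,1]$. For all $x\in\mathcal C$, we have $\sigma(Y)\le3\sigma_x(Y)$ and*

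$$\langle\nabla U(x),E\log_xY\rangle\le-2\gamma\,U(x), \tag{2}$$

$$d(x,p)\le(1+CV_x(Y))\,\beta_x(Y),\qquad \beta_x(Y)\le(1+CV_x(Y))\,d(x,p). \tag{3}$$

*Proof.* Define $g(\cos\theta)=\theta/\sin\theta$ and $W(x)=E[g(\langle x,Y\rangle)Y]$. Then $E\log_xY$ is the tangential part of $W(x)$. Hence $W(p)=\alpha p$, where $\alpha=E[\theta\cot\theta]$ and $\theta=d(p,Y)$. Since $g\ge1$, we have $\langle W(x),o\rangle\ge\gamma$ for all $x\in\mathcal C$. Thus $\alpha\ge\gamma$, which gives the claim about $H$.

As $g$ is decreasing, $\langle W(x)-W(p),x-p\rangle\le0$. Therefore $\langle W(x),x-p\rangle\le-\alpha(1-\langle x,p\rangle)$. Extend $U$ to the degree-zero homogeneous function $(|x|-\langle x,p\rangle)/\langle x,o\rangle$. The left side of (2) is its derivative along $W(x)$, namely

$$\frac{\langle W(x),x-p\rangle-U(x)\langle W(x),o\rangle}{\langle x,o\rangle}\le-(\alpha+\gamma)U(x).$$

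This proves (2). Since $U(x)\asymp d(x,p)^2$ and $|\nabla U(x)|\le Cd(x,p)$, it follows that $d(x,p)\le C\beta_x(Y)$.

Next, $V_p\le V_x$ implies $d(x,p)\le2V_x^{1/2}$, and so $\sigma(Y)\le3\sigma_x(Y)$. It also implies that the Hessian of $\frac12E\,d(\cdot,Y)^2$ is $\mathrm{Id}+O(V_x)$ along the geodesic from $p$ to $x$. Integration gives $|\beta_x-d(x,p)|\le CV_x\,d(x,p)$, and (3) follows. ∎

Now fix $p\in\mathcal C$. For $A,B\in\mathcal C$, write $a=\log_pA$, $b=\log_pB$ and

$$\Phi_t(a,b):=\log_p(A\#_tB)=(1-t)a+tb+t(1-t)\,G_t(a,b). \tag{4}$$

The function $G_t(a,b)$ is smooth in $(t,a,b)$ and vanishes when $a=0$ or $b=0$. It is odd near the origin, because the reflection through $p$ is an isometry. Its derivatives up to any fixed order are bounded in terms of $\phi$ alone, since each directional derivative is computed inside a great subsphere of bounded dimension.

**Lemma 2 (Expectation of a merge).** *Let $f(a,b)$ have derivatives up to order six bounded by $C$, and let $f(a,0)=f(0,b)=0$. Let $f_{ij}$ be its Taylor term of degree $i$ in $a$ and $j$ in $b$ at the origin. Let $A,B$ be independent random points in $\mathcal C$, and write $\beta_A=\beta_p(A)$ and so on. Then*

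$$Ef=E[f_{11}+f_{22}+f_{32}+f_{23}]+O\big((\beta_A+\sigma_A^4)V_B+(\beta_B+\sigma_B^4)V_A\big). \tag{5}$$

*In particular, with $e=\sigma_A^2\sigma_B^2(\sigma_A+\sigma_B)$,*

$$|EG_t(a,b)|\le C(\beta_A\sigma_B^2+\beta_B\sigma_A^2+e). \tag{6}$$

*If $\beta_B=0$, then $EG_t(a,b)=E[\partial_aG_t(0,b)]\,Ea+O(e)$.*

*Proof.* The set $\log_p\mathcal C$ is star-shaped about $0$. Taylor's formula in each variable gives

$$
\begin{aligned}
f={}&\partial_af(0,b)\,a+\partial_bf(a,0)\,b-f_{11}\\
&+\int_0^1\!\!\int_0^1(1-s)(1-s')\,\partial_a^2\partial_b^2f(sa,s'b)[a,a,b,b]\,ds\,ds'.
\end{aligned}
$$

By independence, the first two terms have expectations $Ef_{11}+O(\beta_AV_B)$ and $Ef_{11}+O(\beta_BV_A)$. The integral equals $f_{22}+f_{32}+f_{23}+O(|a|^2|b|^2(|a|^2+|b|^2))$. This proves (5). For $f=G_t$, oddness gives $f_{11}=f_{22}=0$, and the other claims follow. ∎

## 3 Accuracy of Merge Trees on the Sphere

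A *merge tree* is a finite rooted binary tree with a number $t_u\in[0,1]$ at each internal node $u$. Its leaves hold independent samples from a distribution $\mu$. An internal node $u$ with children $A,B$ holds $M_u=M_A\#_{t_u}M_B$, and the output is the point at the root. The *depth* is the largest number of edges from the root to a leaf. Thus *iFME* is a merge tree of depth $n-1$. Define

$$R(n,D)=\inf_T\ \sup_{\mu\text{ on }\mathcal C}\ \big(E\,d(M_{\rm root},m(\mu))^2\big)^{1/2},$$

where $T$ ranges over merge trees with at most $n$ leaves and depth at most $D$. We abbreviate

$$L=\log_2n,\qquad \Lambda=\log_2(2D/L),\qquad \omega=\log_2(2+n/D^2).$$

**Theorem 1 (Optimal error at a given depth).** *Let $k\ge2$ and $0<\phi<\pi/2$. For all integers $n\ge2$ and $L\le D\le n$,*

$$R(n,D)\asymp\frac1{\sqrt n}+\frac{\Lambda^2}{D\,\omega\,L^2}, \tag{7}$$

*with constants depending only on $\phi$. The lower bound remains true if the supremum is restricted to two fixed distributions.*

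The range of $D$ loses nothing, because $R(n,D)=R(2^D,D)$ for $D<L$ and every tree has depth less than $n$. Note that $1\le\Lambda\le2L$. We prove the lower bound here and the upper bound in Section 4.

We may assume that $0<t_u<1$ at all nodes. Give the root the weight $1$. Give the children $A,B$ of a node $u$ the weights $\lambda_A=(1-t_u)\lambda_u$ and $\lambda_B=t_u\lambda_u$. With sums over the leaves $i$ of the subtree at $u$, put

$$v_u=\sum_i(\lambda_i/\lambda_u)^2,\qquad w_u=\sum_i(\lambda_i/\lambda_u)^3 .$$

Then $v_u^2\le w_u\le v_u\le1$. For an internal node, put

$$\kappa_u=t_u(1-t_u)\lambda_u,\qquad \chi_u=w_Av_B+w_Bv_A .$$

We call $\kappa_u\chi_u$ the *cost* of $u$.

Both hard distributions lie in a great 2-sphere through $o$, on which we use normal coordinates. Let $\xi$ take each of the values $(\pm\frac12,\eta)$ with probability $\frac14$, and the value $(0,-\eta)$ with probability $\frac12$. Then $E\xi=0$. Let $\xi'$ be an independent copy. The Appendix gives constants $\eta\in(0,\frac12)$ and $c_0>0$ such that, for all $t\in[0,1]$,

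$$\text{the second coordinates of }E(G_t)_{32}(\xi,\xi')\text{ and }E(G_t)_{23}(\xi,\xi')\text{ are at least }2c_0. \tag{8}$$

For a small $r\in(0,\phi]$, let $\mu_1$ be uniform on the two points $\exp_o(\pm r,0)$, and let $\mu_2$ be the law of $\exp_o(r\xi)$. By (3), both have FM $o$.

Under $\mu_2$, let $z_u=r^{-1}\log_oM_u$ and $s_u=E|z_u|^2$. By convexity, $|z_u|\le1$. By reflection symmetry, $Ez_u=(0,r^4y_u)$ for some number $y_u$.

**Lemma 3 (Growth of the bias).** *If $r$ is small enough, the following holds for every merge tree. At every node, $y_u\ge0$ and $s_u\le2v_u+3ry_u$. At every internal node, with $t=t_u$,*

$$y_u\ge(1-t)y_A+ty_B+t(1-t)\big(c_0\chi_u-Cr\,\Xi_u\big), \tag{9}$$

*where $\Xi_u=y_A(v_B+s_B)+y_B(v_A+s_A)$.*

*Proof.* Tensors carry the Euclidean norm. We prove by induction from the leaves that $y_u\ge0$ and

$$|Ez_u^{\otimes2}-v_uE\xi^{\otimes2}|\le r(\sqrt{v_uy_u}+y_u), \tag{10}$$

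$$|Ez_u^{\otimes3}-w_uE\xi^{\otimes3}|\le ry_u, \tag{11}$$

$$E|z_u|^4\le12w_u+y_u. \tag{12}$$

The trace of (10) gives the bound on $s_u$. At a leaf, $y_u=0$ and $v_u=w_u=1$, so the claims hold.

Assume the claims for the children $A,B$ of $u$. By symmetry we may take $t\le\frac12$. Write $\chi=\chi_u$, $\Xi=\Xi_u$ and $S=y_A+y_B$. The induction hypothesis gives

$$
\begin{gathered}
\Xi\le2S,\qquad \chi\le2v_Av_B,\qquad s_As_B\le4v_Av_B+6rS,\\
(w_A+y_A)s_B+(w_B+y_B)s_A\le C(\chi+\Xi).
\end{gathered}
$$

Since $\beta_A=r^5y_A$, $V_A=r^2s_A$ and $\sigma_A^4\le12r^4(w_A+y_A)$, the error term in (5) is $O(r^6(\chi+\Xi))$.

*First moment.* Apply (5) to $G_t$. The expectation $E(G_t)_{32}(z_A,z_B)$ is bilinear in $Ez_A^{\otimes3}$ and $Ez_B^{\otimes2}$. Replacing these, in that order, by $w_AE\xi^{\otimes3}$ and $v_BE\xi^{\otimes2}$ changes it by

$$O\big(ry_As_B+rw_A(v_B+y_B)\big)=O(r(\chi+\Xi)).$$

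The same holds for $(G_t)_{23}$. Now (4) and (8) give (9) for small $r$.

We may also assume $Cr\,\Xi\le S/2$. Using $1-x/2\ge\sqrt{1-x}$, we deduce from (9) that

$$y_u\ge(1-t)^{3/2}y_A+t^{3/2}y_B+c_0t(1-t)\chi, \tag{13}$$

$$y_u\ge(1-t)^2y_A+t^2y_B+t(1-t)(S/2+c_0\chi). \tag{14}$$

In particular, $y_u\ge0$.

*Third moment.* For $j=2,3$, Lemma 2 applies to

$$f^{(j)}=\frac{\Phi_t^{\otimes j}-(1-t)^ja^{\otimes j}-t^jb^{\otimes j}}{t(1-t)},$$

which is smooth in $t$ and vanishes when $a=0$ or $b=0$. The function $f^{(3)}$ is odd. Hence (5) and (11) give $r^{-3}|Ef^{(3)}|\le Cr^2(\chi+S)$, which is at most $r(S/2+c_0\chi)$ for small $r$. Since $w_u=(1-t)^3w_A+t^3w_B$, inequality (14) yields (11) at $u$.

*Second moment.* The function $f^{(2)}$ is even, and $r^4y_B\le1$. Hence

$$r^{-2}|Ef^{(2)}|\le C\big(r^8y_Ay_B+r^2s_As_B+r^4(\chi+\Xi)\big)\le Cr^2(v_Av_B+S).$$

Because $t\le\frac12$,

$$v_u=(1-t)^2v_A+t^2v_B\ge(1-t)^{5/2}v_A+t^{5/2}v_B+\tfrac14t(1-t)v_A .$$

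Combine this with (13) and $\chi\ge v_Av_B^2$ by the Cauchy–Schwarz inequality. We get

$$\sqrt{v_uy_u}\ge(1-t)^2\sqrt{v_Ay_A}+t^2\sqrt{v_By_B}+\tfrac12\sqrt{c_0}\,t(1-t)v_Av_B .$$

Together with (14), this gives (10) at $u$ for small $r$.

*Fourth moment.* Let $f=(|\Phi_t|^4-(1-t)^4|a|^4-t^4|b|^4)/(t(1-t))$. This function is even, with $f_{11}=0$ and $f_{22}\le6t(1-t)|a|^2|b|^2$. So

$$r^{-4}Ef\le24\,t(1-t)v_Av_B+Cr(\chi+S).$$

On the other hand,

$$w_u-(1-t)^4w_A-t^4w_B=t(1-t)\big((1-t)^2w_A+t^2w_B\big)\ge2t^2(1-t)^2v_Av_B .$$

These two inequalities and (14) give (12) at $u$. ∎

Lemma 3 says that costs accumulate as bias. We now show that they cannot all be small. Let

$$\zeta=\frac{c_1\Lambda^2}{D\,\omega\,L^2},$$

where $c_1\le\frac14$ is a small absolute constant. Then $\zeta\le1/D$.

**Lemma 4 (Cost of a shallow tree).** *Consider a merge tree with at most $n$ leaves and depth at most $D$. Let $\mathcal I$ be a set of leaves of total weight at least $\frac12$, each with weight in $[\frac1{8n},\frac1{8D^2}]$. Then the total cost $Q$ of the ancestors of leaves in $\mathcal I$ is at least $\zeta/8$.*

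*Proof.* An internal node has *level* $i$ if $2^{-i-1}<\lambda_u\le2^{-i}$. At most one of its children has the same level. So the internal nodes split into maximal downward paths of constant level, which we call *segments*.

Let $u_1,\dots,u_{N-1}$ be a segment, listed from the top. Let $P_1,\dots,P_N$ be the children of these nodes that are outside the segment, also listed from the top. Each $P_j$ is a leaf or the top of another segment. Write $M=\lambda_{u_1}$ and $m_j=\lambda_{P_j}$, so that $\sum_jm_j=M$.

The segments of one level have disjoint subtrees, so their values of $M$ sum to at most $1$. Summing over all segments, we have

$$\sum NM\le4D,\qquad \sum\sum_jm_j\log_2\frac M{m_j}\le L,\qquad \sum M\le2L. \tag{15}$$

The first bound holds because $NM\le4\sum_j\lambda_{u_j}$ and the weights of all internal nodes sum to at most $D$. By the chain rule, the second sum is the entropy of the leaf weights. The third bound holds because leaf $i$ lies below at most $1+\log_2(1/\lambda_i)$ segments.

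Let $b_j$ be the largest weight of a leaf of $\mathcal I$ in the subtree at $P_j$, or $0$ if there is none. Telescoping over the segments gives

$$\sum\Big(\sum_jb_j-\max_jb_j\Big)=\sum_{i\in\mathcal I}\lambda_i-\max_{i\in\mathcal I}\lambda_i\ge\frac38 . \tag{16}$$

Let $B$ be the child of $u_j$ other than $P_j$. Then

$$\kappa_{u_j}=m_j\lambda_B/\lambda_{u_j},\qquad w_{P_j}\ge b_j^3/m_j^3,\qquad v_B\ge\sum_{l>j}b_l^2/\lambda_B^2 .$$

So the segment contributes at least $\sum_lb_l^2E_l$ to $Q$, where

$$E_l=\sum_{j<l}\frac{b_j^3}{m_j^2M^2}.$$

Put $\delta=2^{-\Lambda/8}$ and $\rho=\Lambda/(128L)$. In each segment, remove the indices $l$ in the following six steps. A *total* means the sum of the removed $b_l$ over all segments.

1. Remove those with $b_lE_l\ge\zeta$. Their total is at most $Q/\zeta$.

2. Remove those with $b_l\le M/(64D)$. By (15), their total is at most $\frac1{16}$.

3. Remove those with $m_l\le\delta M$ and $b_l\le\rho m_l$. By the entropy bound, their total is at most $8\rho L/\Lambda=\frac1{16}$.

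4. Remove those with $b_l>\zeta^{1/4}M$. At most one such index is left in a segment, since two of them, $j<l$, would give $b_lE_l\ge b_lb_j^3/M^4>\zeta$. This step is paid for by the term $\max_jb_j$ in (16).

5. Remove those with $m_l>\delta M$, and then the last remaining index $l^*$, if there is one. These are at most $2/\delta$ indices per segment, so their total is at most $4L\zeta^{1/4}/\delta$. From $L\le\omega+2\log_2D\le\omega+2\Lambda+2\log_2L$ we get $L\le C\omega\Lambda$. Hence
$$L^4\zeta=2c_1\Lambda^22^{-\Lambda}L/\omega\le Cc_1\Lambda^32^{-\Lambda}\le Cc_1\delta^4 .$$
The total is thus at most $\frac1{16}$ if $c_1$ is small.

6. Remove the rest. These indices satisfy $j<l^*$ and $b_j>\rho m_j$. If their $b_j$ sum to $S$, then $E_{l^*}\ge\rho^2S/M^2$, and so $S\le\zeta M^2/(\rho^2b_{l^*})$. We know that $b_{l^*}\ge1/(8n)$ and $M/(64D)<b_{l^*}\le1/(8D^2)$. Therefore $S=0$ unless $M<8/D$, and
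$$S\le\frac{64D\zeta}{\rho^2}\,M\min\Big\{1,\frac{Mn}{8D}\Big\}.$$
Sum this level by level. The levels with $2^{-i}\le8D/n$ give a geometric series, and at most $\omega+2$ other levels contribute. The total is at most $64D\zeta(\omega+4)/\rho^2\le Cc_1$, which is at most $\frac1{16}$ if $c_1$ is small.

Comparison with (16) gives $\frac38\le Q/\zeta+\frac14$. ∎

*Lower Bound.* Under $\mu_1$, all points stay on one geodesic, where merging is linear. The error is then exactly $r\sqrt{v_{\rm root}}\ge r/\sqrt n$. If $v_{\rm root}>1/(64D^2)$, this error also exceeds $r\zeta/8$, and we are done.

Assume now that $v_{\rm root}\le1/(64D^2)$. The leaves heavier than $1/(8D^2)$ have total weight at most $\frac18$, and so do the leaves lighter than $1/(8n)$. We show that $y_{\rm root}\ge c\zeta$ under $\mu_2$.

Call a node *stopped* if $y_u\ge\zeta$ and no proper ancestor has this property. Call it *live* if it is neither stopped nor below a stopped node. Multiply (9) by $\lambda_u$ and sum over the live internal nodes:

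$$y_{\rm root}\ge\sum_{\rm stopped}\lambda_uy_u+\sum_{\rm live}\kappa_u(c_0\chi_u-Cr\,\Xi_u).$$

Suppose a live node $u$ has a stopped child. Then the child $A$ with the larger value of $y$ is stopped, and $\kappa_u\Xi_u\le4\lambda_Ay_A$. For small $r$, these terms take away at most half of the first sum.

At the other live internal nodes, $\Xi_u\le6\zeta(v_A+v_B+\zeta)$. The identity $\kappa_u(v_A+v_B)=\lambda_Av_A+\lambda_Bv_B-\lambda_uv_u$ shows that $\sum\kappa_u(v_A+v_B)\le1$. Also $\zeta\sum\kappa_u\le\zeta D\le1$. Thus

$$y_{\rm root}\ge\frac\zeta2\sum_{\rm stopped}\lambda_u+c_0\sum_{\rm live}\kappa_u\chi_u-Cr\zeta .$$

If the stopped nodes have total weight at least $\frac14$, the first term is at least $\zeta/8$. Otherwise, Lemma 4 applies to the live leaves with weights in $[\frac1{8n},\frac1{8D^2}]$. Their ancestors are live, so the second term is at least $c_0\zeta/8$.

Fixing $r$ small enough gives $y_{\rm root}\ge c\zeta$. The error under $\mu_2$ is at least $|E\log_oM_{\rm root}|=r^5y_{\rm root}$. This proves the lower bound in (7). ∎

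## 4 Merge Trees that Attain the Bound

We use two operations. One is the recursive update with a small weight. The other is *doubling*, which replaces a random point by the midpoint of two independent copies of it. Write $Z^{[h]}$ for the result of $h$ doublings of $Z$. This adds $h$ to the depth and multiplies the number of leaves by $2^h$.

**Lemma 5 (Doubling).** *There is $\sigma_0>0$ such that, if $\sigma(Z)\le\sigma_0$, then for all $h\ge0$,*

$$\sigma(Z^{[h]})\le0.9^h\sigma(Z),\qquad V(Z^{[h]})\le C2^{-h}V(Z),\qquad d\big(m(Z^{[h]}),m(Z)\big)\le C\sigma(Z)^5 .$$

*Proof.* Let $p=m(Z)$ and $\sigma=\sigma(Z)$. By (6) and (3), one doubling moves the FM by at most $C\sigma^5$. Apply (5) to $|\Phi_{1/2}|^j-2^{-j}(|a|^j+|b|^j)$ for $j=2,4$. This gives

$$V_p(Z^{[1]})\le(\tfrac12+C\sigma^2)V(Z),\qquad \sigma_p(Z^{[1]})^4\le(\tfrac18+\tfrac38+C\sigma^2)\sigma^4 .$$

Since $2^{-1/4}<0.85$, we have $\sigma(Z^{[1]})\le0.9\sigma$ when $\sigma_0$ is small. Also $V(Z^{[1]})\le V_p(Z^{[1]})$. The claims follow by iteration. ∎

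**Lemma 6 (One update).** *Let $A,Y$ be independent random points in $\mathcal C$, with $p=m(Y)$ and $r=\sigma(Y)$. With $U$ as in Lemma 1, put $u(A)=(EU(A)^2)^{1/2}\asymp\sigma_p(A)^2$. There is $t_0\in(0,1)$ such that, for $0\le t\le t_0$,*

$$u(A\#_tY)\le(1-\gamma t)\,u(A)+Ct^2r^2,$$

$$\beta_p(A\#_tY)\le(1-\gamma t/2)\,\beta_p(A)+Ct\,r^2\sigma_p(A)^2\big(r+\sigma_p(A)\big).$$

*Proof.* The Hessian of $U^2$ is $O(d(\cdot,p)^2)$, and $d(x,Y)^2\le C(U(x)+d(p,Y)^2)$. Taylor's formula along the geodesic, together with (2), gives

$$EU(x\#_tY)^2\le(1-4\gamma t+Ct^2)U(x)^2+Ct^2r^2U(x)+Ct^4r^4 .$$

Averaging over $x=A$ proves the first inequality.

For the second, let $b=\log_pY$. The vector $b-a+G_0(a,b)$ is the coordinate expression of $\log_AY$. For fixed $a$, its expectation therefore has derivative $-H$ at $a=0$. The last claim of Lemma 2 now gives

$$E\Phi_t(a,b)=\big(\mathrm{Id}-tH+O(t^2)\big)Ea+O\big(t\,r^2\sigma_p(A)^2(r+\sigma_p(A))\big).$$

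The eigenvalues of $H$ lie in $[\gamma,1]$, and the result follows. ∎

The next tree alternates updates with doublings. It moves the FM by an amount proportional to the fifth power of the spread of its input.

**Lemma 7 (Averaging tree).** *There are constants $g\ge2$ and $q_0$ with the following property. For integers $q\ge q_0$ and $\ell\ge1$, put $\varepsilon=1/(q\ell^2)$. There is a merge tree $\mathcal A$ of depth at most $2q\ell$, with at most $q2^{g\ell}$ leaves, whose output $\mathcal A(Y)$ on independent copies of any random point $Y$ in $\mathcal C$ satisfies*

$$d\big(m(\mathcal A(Y)),m(Y)\big)\le C\sigma(Y)^5\varepsilon,\qquad \sigma(\mathcal A(Y))\le C\sigma(Y)\sqrt\varepsilon .$$

*Proof.* Let $i_0=\lceil6/(\gamma t_0)\rceil$, and start with $A$ equal to one copy of $Y$. For $i=i_0+1,\dots,q\ell$, replace $A$ by $A\#_{6/(\gamma i)}Y_i$, where $Y_i$ is a fresh copy. Round $j$ ends at $i=jq$. At the end of each round $j\ge2$, replace $A$ by $A^{[g]}$. The depth and size bounds hold once $q_0>\max(g,i_0)$.

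Use the notation of Lemma 6, with $u=u(A)$ and $\beta=\beta_p(A)$. Since $1-3/i\le(1-1/i)^3$, the $i$-th update satisfies

$$
\begin{aligned}
i^3u_i&\le(i-1)^3u_{i-1}+Cr^2i,\\
i^3\beta_i&\le(i-1)^3\beta_{i-1}+Ci^2r^2u_{i-1}\big(r+\sqrt{u_{i-1}}\big).
\end{aligned}\tag{17}
$$

If $u\le c$, then Lemma 5 and (3) show that $g$ doublings give new values

$$u'\le u/16+C(\beta+u^{5/2})^2,\qquad \beta'\le(1+Cu)\beta+Cu^{5/2}. \tag{18}$$

Here we have fixed $g$ large enough to obtain the factor $1/16$.

We claim that at the end of round $j$,

$$u\le\frac{C_1r^2}{qj^2},\qquad \beta\le\frac{C_2r^5}{qj^2}.$$

The constants $C_1$, $C_2$ and $q_0$ are chosen large, in this order. In the first round, (17) gives $u_i\le Cr^2/i$ and then $\beta_q\le Cr^5/q$.

Assume the claim for $j$. By (17), $u\le2C_1r^2/(qj^2)\le r^2$ throughout the next round. Just before its doublings,

$$(j+1)^3\beta\le(C_2j+CC_1)\,r^5/q .$$

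By (18), the doublings leave

$$u\le\frac{C_1r^2}{8qj^2}+\frac{C'r^2}{q^2j^4},\qquad \beta\le\frac{(C_2j+CC_1)r^5}{q(j+1)^3}+\frac{C'r^5}{q^2j^4},$$

where $C'$ depends on $C_1$ and $C_2$. Taking $C_2\ge2CC_1$ and $q_0$ large proves the claim for $j+1$. The case $j=\ell$ and Lemma 1 complete the proof. ∎

For small depth, we apply $\mathcal A$ in stages. Each stage moves a short distance from earlier estimates towards a new sample, so the input of $\mathcal A$ has small spread. A large sample-dependent step must start from a very concentrated estimate, and the doublings that concentrate it take time. We therefore take the larger steps from older estimates. Working with delayed iterates is a familiar idea in asynchronous optimization [12].

**Lemma 8 (Staged tree).** *There is a constant $q_1$ such that, for all integers $q\ge q_1$ and $\ell,J\ge1$, some merge tree of depth at most $Cq\ell J$, with at most $(q2^\ell)^{CJ}$ leaves, has root mean squared error at most $C/(q\ell^2J^4)$ for every $\mu$ on $\mathcal C$.*

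*Proof.* Let $X$ have law $\mu$, let $p=m(X)$, and let $\varepsilon=1/(q\ell^2)$. We choose constants $s_0\le t_0$, $K\ge1$, $j_0$, $C_3$, $C_4\ge1$ and $q_1$, in this order. Until they are fixed, $C$ depends on none of them. We take $j_0$ so large that $K/j\le s_0/2$ and $1+\log_2j\le j/2$ for $j>j_0$.

*Construction.* For $j\le j_0$, let $Z_j=\mathcal A(X)$. For $j>j_0$, let $\tau=K/j$. Choose the integer $I\ge1$ with $s:=2^I\tau\in(s_0/2,s_0]$, and note that $2^I\le j$. Using fresh samples for every ingredient, set

$$B_i=Z_{j-i}^{[11i]}\quad(1\le i\le I+1),\qquad Y_I=B_{I+1}\#_sX,$$

$$Y_{i-1}=B_i\#_{1/2}Y_i\quad(i=I,\dots,1),\qquad Z_j=\mathcal A(Y_0).$$

By induction, $Z_j$ has depth at most $(2q\ell+12)j$ and at most $(2^{13}q2^{g\ell})^j$ leaves. We claim that

$$d(m(Z_j),p)\le e_j:=C_4\varepsilon j^{-4},\qquad \sigma(Z_j)\le C_3\sqrt\varepsilon/j. \tag{19}$$

For $j\le j_0$ this follows from Lemma 7 if $C_3$ and $C_4$ are large. Let $j>j_0$, and assume (19) for all smaller indices.

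*The points $B_i$.* We have $i\le j/2$, and so $e_{j-i}\le e_j(1+30i/j)$. Also $0.9^{11}<\frac13$ and $3^{-i}\ge j^{-2}/3$. Since $\varepsilon\le1/q_1$ and $q_1$ is chosen last, Lemma 5 and (3) give

$$\sigma_i:=\sigma_p(B_i)\le\frac{3C_3\sqrt\varepsilon}{3^ij}\le\frac1{3^ij},\qquad \beta_p(B_i)\le e_j\Big(1+\frac{Ci}j\Big).$$

*The points $Y_i$.* By smoothness, $d(B\#_tY,p\#_tY)\le Cd(B,p)$. Hence $\sigma_p(Y_I)\le\pi s+C\sigma_{I+1}$ and $\sigma_p(Y_{i-1})\le\frac12\sigma_p(Y_i)+C\sigma_i$. It follows that $\sigma_p(Y_i)\le C2^i\tau$. Lemma 6 and (6) now give

$$\beta_p(Y_I)\le(1-\gamma s/2)\beta_p(B_{I+1})+Cs\,\sigma_{I+1}^2,$$

$$\beta_p(Y_{i-1})\le\tfrac12(1+C\sigma_i^2)\beta_p(Y_i)+\tfrac12(1+C4^i\tau^2)\beta_p(B_i)+C8^i\tau^3\sigma_i^2 .$$

To unroll these inequalities, we use

$$\sum_i\sigma_i^2\le j^{-2},\qquad \sum_{i\le I}2^i\tau^2\le2s_0\tau,\qquad 2^{-I}s=\tau,\qquad 9^{-I}\le4\tau^2/s_0^2 .$$

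The result is

$$\beta_p(Y_0)\le e_j\Big(1+\frac Cj+Cs_0\tau-\frac{\gamma\tau}2\Big)+C'\varepsilon j^{-5}, \tag{20}$$

where $C'$ depends on $s_0,K,C_3$ but not on $C_4$.

*The point $Z_j$.* By Lemma 1, $\sigma(Y_0)\le C\tau$ and $d(m(Y_0),p)\le(1+C\tau^2)\beta_p(Y_0)$. Lemma 7 then gives $\sigma(Z_j)\le CK\sqrt\varepsilon/j$, which is the second half of (19) for large $C_3$. It also gives $d(m(Z_j),m(Y_0))\le C\tau^5\varepsilon$. Since $\tau^2\le s_0\tau$, the bound (20) holds for $d(m(Z_j),p)$ as well, with larger $C$ and $C'$.

Choose $s_0$ with $Cs_0\le\gamma/4$, then $K$ with $\gamma K/4\ge C+1$, and finally $C_4\ge C'$. The bound becomes $e_j(1-1/j)+C'\varepsilon j^{-5}\le e_j$. This proves (19).

We output $Z_J^{[h]}$ with $h=\lceil\log_2(J^6/\varepsilon)\rceil$. By Lemma 5 and (19), its error is at most $C\varepsilon J^{-4}$. As $h\le C(J+\ell+\log_2q)$, the depth and size bounds hold. ∎

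*Upper Bound.* We may assume that $n$ is large, since a single sample has error at most $\pi$. Let $c_2>0$ be a small constant.

Suppose first that $\Lambda\le c_2L$. Apply Lemma 8 with

$$q=q_1\lceil2D/L\rceil,\qquad \ell=\lceil\Lambda\rceil,\qquad J=\lfloor c_2L/\Lambda\rfloor\ge1 .$$

The depth is at most $Cc_2D$, and the number of leaves is at most $2^{Cc_2L}$. For small $c_2$, these are at most $D$ and $n$. The error is at most $C\Lambda^2/(DL^3)$, which suffices because $\omega\le CL$.

Suppose next that $\Lambda>c_2L$. Then $D\ge n^{c_2}/2$, and it is enough to prove $R(n,D)\le C(n^{-1/2}+1/(D\omega))$. If $D\le2^{-g}\sqrt n$, take

$$\ell=\big\lfloor g^{-1}\log_2(n/D^2)\big\rfloor\asymp\omega,\qquad q=\lfloor D/(4\ell)\rfloor\ge q_0,\qquad h=\lceil\log_2(q\ell^2)\rceil .$$

The tree $\mathcal A(X)^{[h]}$ has depth at most $4q\ell\le D$ and at most $2(q\ell)^22^{g\ell}\le n$ leaves. By Lemmas 5 and 7, its error is at most

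$$C(\varepsilon+2^{-h/2}\sqrt\varepsilon)\le C\varepsilon\le C/(D\omega).$$

For larger $D$, the tree built for depth $\lfloor2^{-g}\sqrt n\rfloor$ has error at most $C/\sqrt n$. This completes the proof of Theorem 1. ∎

## 5 Application to the parallel computation of the FM

If one merge takes unit time, the depth of a tree is its running time on unlimited processors. Table 1 lists the main cases of Theorem 1.

| Depth $D$ | Order of the optimal error |
|---|---|
| $\log_2n\le D=O(\log n)$ | $(\log n)^{-4}$ |
| $(\log n)^\alpha$, fixed $\alpha>1$ | $(\log\log n)^2/(\log n)^{3+\alpha}$ |
| $n^\alpha$, fixed $0<\alpha<\frac12$ | $n^{-\alpha}/\log n$ |
| $\sqrt n/x$, with $2\le x\le n^{1/4}$ | $x/(\sqrt n\log x)$ |
| $D\ge\sqrt n$ | $n^{-1/2}$ |

Table 1: Optimal error of merge trees on a fixed cap in $\mathbb S^k$, $k\ge2$.

In particular, $R(n,D_n)=O(n^{-1/2})$ holds if and only if $D_n=\Omega(\sqrt n)$. So within this class, the largest speed-up over *iFME* that keeps the parametric rate is of order $\sqrt n$. Consistent trees of logarithmic depth exist, but they need $\exp(\Theta(\epsilon^{-1/4}))$ samples to guarantee error $\epsilon$. With unlimited samples, the best error at depth $D$ is of order $D^{-4}$.

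The same rates govern the distance to the batch estimate. Let $\bar X_n$ be the FM of the $n$ samples. Applying (3) to the empirical distribution shows that $\bar X_n$ has root mean squared error $O(n^{-1/2})$. For $L\le D\le c\sqrt n$ with $c$ small, this is at most half of the lower bound in (7). In that range, (7) is therefore also the optimal worst-case root mean squared distance between a merge tree and $\bar X_n$.

The distributions $\mu_1$ and $\mu_2$ do not depend on the tree. Hence the lower bound also holds for trees and weights drawn at random, independently of the data. They can also be placed in any small disc of a great 2-sphere. So the lower bound applies to unit quaternions and to square-root densities on three or more bins.

## 6 Conclusion

We determined the best accuracy that the two-point update of [10] can reach at each sample size and parallel depth, for i.i.d. data in a cap of radius less than $\pi/2$. The analysis covers every tree with data-independent weights in $[0,1]$ in which each point is used once. The time of the sequential recursion can be reduced from $n$ to order $\sqrt n$ without losing the parametric rate, and no choice of such weights reduces it further. The obstruction is a fifth-order bias that keeps one sign in every tree. Our lower bound makes no claim about algorithms that reuse points, extrapolate along geodesics, adapt their weights to the data, or store more than points on the sphere.

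## Appendix

In this appendix, we prove (8). Let $a=(a_1,a_2)$ and $b=(b_1,0)$, and work to first order in $a_2$. Put $\bar t=1-t$ and

$$\psi(x)=\log\frac{x}{\sin x}=\frac{x^2}6+\frac{x^4}{180}+O(x^6).$$

*Proof.* The point $\exp_o(a)$ has ambient coordinate $a_2e^{-\psi(a_1)}$ in the second tangent direction. The first coordinate of $\Phi_t$ is $\bar ta_1+tb_1$. By (1), its second coordinate is

$$\bar t\,a_2\exp\big[\psi(a_1-b_1)-\psi(\bar t(a_1-b_1))-\psi(a_1)+\psi(\bar ta_1+tb_1)\big].$$

The quadratic part of the exponent is $\frac t3(b_1^2-a_1b_1)$. In its quartic part, the coefficient of $a_1^2b_1^2$ is $(1-\bar t^{\,4}+\bar t^{\,2}t^2)/30$. So the coefficient of $a_1^2a_2b_1^2$ in the second coordinate of $G_t$ is

$$\frac1t\left(\frac{1-\bar t^{\,4}+\bar t^{\,2}t^2}{30}+\frac{t^2}{18}\right)\ge\frac1{30}.$$

By reflection symmetry, every monomial in the second coordinate of $(G_t)_{32}$ has odd total degree in $(a_2,b_2)$. The monomials of degree one are $a_1^2a_2b_1^2$ and $a_1^3b_1b_2$. At $(\xi,\xi')$ their expectations are $\eta/64$ and $0$. All other monomials contribute $O(\eta^3)$, uniformly in $t$. The expectation is thus at least $\eta/1920-C\eta^3$, which is positive for a small fixed $\eta$. The identity $G_t(a,b)=G_{1-t}(b,a)$ gives the same bound for $(G_t)_{23}$. ∎
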